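# Multi-View Information Rates Over Regular Synchronization Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless synchronization channel replaces each input letter by an independent random word and concatenates the results. We call it *regular* if the word lengths have exponential tails and the mean output compositions of the input letters are linearly independent. This allows deletions, insertions, duplications and substitutions with letter-dependent statistics. For every regular channel, every blocklength $n$ and every input distribution, we prove that the mutual information between the input and $d$ independent views is within $Cn\exp(-(\log d)^c)$ of the input entropy, where $C,c>0$ depend only on the channel. Operationally, a number of views that is quasipolynomial in $1/\epsilon$ and independent of $n$ confines any long input to a list of $e^{\epsilon n}$ candidates. It follows that, over a regular channel, every source of positive entropy rate has a positive single-view information rate, and every word can be reconstructed exactly from quasipolynomially many views.

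## I. Introduction

When a stored DNA strand is read several times, each read suffers its own substitutions, deletions and insertions. The decoder thus holds several views of one input, none of them aligned with it. How many views are needed before they carry essentially all the information in the input?

For a discrete memoryless channel (DMC), Rameshwar and Weinberger [1], building on Levenshtein [2], showed that the mutual information approaches the input entropy exponentially fast in the number $d$ of views. This holds for any input distribution, and the exponent is the least Chernoff information between two inputs. They obtained the same result for blocks of fixed length $n$, with an exponent $\rho_n$, and they proposed general synchronization channels as a direction for further work.

Their block result lets $d$ grow while $n$ is fixed. An information rate takes these limits in the opposite order. For synchronization channels the order matters, because $\rho_n$ can tend to zero and the misalignment of the views grows with $n$. In this paper, we prove convergence to the input entropy for all regular synchronization channels, uniformly in the blocklength and in the input distribution. An equivocation of $\epsilon$ per letter is reached with $\exp((\log 1/\epsilon)^{O(1)})$ views.

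The earlier results known to us that use a bounded number of views restrict the input. Brakensiek, Li and Spang [3] construct codes of rate $1-\epsilon$ for the multi-view deletion channel. Chase and Peres [4] approximately reconstruct a uniformly random input, using its randomness to align the views. With one view, positivity of the information rate at every deletion probability was proved for uniform inputs by Jeong and Pernice [5], and for i.i.d. inputs with substitution noise by Sun [6]. Our bound requires no independence, mixing or stationarity of the input.

Exact recovery of an arbitrary input is the trace reconstruction problem. For the deletion channel, Burudgunte, Valiant and Wang [7] proved that $\exp((\log n)^{O(1)})$ views suffice, and a recent preprint [8] shows that polynomially many do not. For other channels, the bounds known to us are $\exp(\tilde O(n^{1/5}))$ for insertions and deletions [9], and $\exp(O(n^{1/3}))$ for oblivious synchronization channels [10] and for letter-dependent deletions [11]. The case $\epsilon\approx1/n$ of our theorem extends the quasipolynomial bound to every regular channel.

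The proof draws on several known ideas. Lemma VI.1 is a matrix version of the change of variables used in mean-based trace reconstruction [10], [12], [13]. Lemma VI.2 follows the strategy of [7]: zoom out from the first discrepancy, and use a linearity test on Fourier phases. Its base case is an argument of Borwein and Erdélyi [14]. The step that makes the number of views independent of $n$ is an iterated rank argument, modelled on subspace methods in signal processing [15]. Revealing block boundaries goes back to Dobrushin [16]. All lemmas are proved here.

Section II fixes notation, Section III states the main results, and Section IV outlines their proof. Section V derives consequences for the Chernoff information. Section VI contains the full proofs, and Section VII lists open questions.

## II. Notation Conventions

Logarithms are natural. The letters $C,c$ denote positive constants that may change from line to line. These, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on the channel.

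If $P_x$ is the output law for the input $x$, the Bhattacharyya distance is
$$\mathsf B(x,x')=-\log\sum_y\sqrt{P_x(y)P_{x'}(y)}.$$
The Chernoff information $\mathsf C(P_x,P_{x'})$ is at least $\mathsf B(x,x')$. As in [1], $\rho_n$ is its minimum over distinct inputs of length $n$.

For a real vector or array $v$, the norm $|v|$ is the *root mean square* of its entries, so that $|v\otimes v'|=|v||v'|$. For a word, $|\cdot|$ is its length.

We use the two-constants theorem in the following form. Let $F$ be holomorphic on a strip or half-plane and continuous up to the boundary, with $|F|\le B$. If $|F|\le b$ on a boundary set of harmonic measure $\omega$ at $s$, then $|F(s)|\le b^\omega B^{1-\omega}$.

## III. Main Results for Synchronization Channels

Let $\mathcal X,\mathcal Y$ be finite alphabets. A memoryless synchronization channel [16] is a family of laws $(\mu_b)_{b\in\mathcal X}$ on finite, possibly empty, words over $\mathcal Y$. A *view* of $x\in\mathcal X^n$ is the concatenation $Y=O_1\cdots O_n$ of independent words $O_i\sim\mu_{x_i}$. We write $\mathbf Y^d$ for $d$ conditionally independent views.

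Let $A(b,y)$ be the expected number of occurrences of $y$ in a word drawn from $\mu_b$. The channel is **regular** if

1. the word length has a finite exponential moment under each $\mu_b$, and
2. the rows of $A$ are linearly independent.

For example, repeat the letter $b$ a random number of times, with exponential tails and mean $\ell_b>0$, and send the copies through a DMC $Q$ with linearly independent rows. Then $A=\operatorname{diag}(\ell_b)Q$, so the channel is regular. This includes deletion, sticky and Poisson-repeat channels.

As a second example, retain each letter with probability $p>0$, send it through $Q$, and insert an input-independent word with exponential tails and mean composition $u$. Then $A=pQ+\mathbf 1u^{\mathsf T}$. If $a^{\mathsf T}A=0$, summing over $y$ gives $a^{\mathsf T}\mathbf 1=0$, hence $a^{\mathsf T}Q=0$ and $a=0$. This channel is regular too.

Define the worst-case equivocation per letter,
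$$\Delta(d)=\sup_{n\ge1}\ \sup_{P_{X^n}}\ \frac1n\mathsf H(X^n\mid\mathbf Y^d).$$

**Theorem III.1.** *For every regular channel there are $C,c>0$ such that $\Delta(d)\le C\exp(-(\log d)^c)$ for all $d\ge1$. That is, for all $n$ and all input distributions,*
$$I(X^n;\mathbf Y^d)\ \ge\ \mathsf H(X^n)-Cn\exp\big(-(\log d)^c\big).$$

We deduce this from a statement about individual inputs.

**Theorem III.2.** *For every regular channel there is $C$ with the following property. Let $0<\epsilon\le1/3$ and $d\ge\exp((\log1/\epsilon)^C)$. There is $E>0$ such that, for all large $n$, some decoder maps $d$ views to a list of at most $e^{\epsilon n}$ words and, for every input $x\in\mathcal X^n$, includes $x$ with probability at least $1-e^{-En}$.*

Some hypothesis on the channel is needed. If $|\mathcal Y|=1$, the output law depends only on the composition of the input, and $\Delta(d)=\log|\mathcal X|$ for all $d$. Regularity is not necessary, however, as a DMC with distinct but linearly dependent rows shows.

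Uniformity in the input distribution gives a result for a single view.

**Corollary III.1.** *Over a regular channel, if $\mathsf H(X^n)\ge hn$ with $0<h\le1/2$, then*
$$I(X^n;Y)\ge n\exp\big(-(\log(2/h))^C\big).$$
*In particular, every source of positive entropy rate has a positive information rate.*

*Proof.* Choose $d\le\exp((\log(2/h))^C)$ with $\Delta(d)\le h/2$. Conditional independence of the views gives $d\,I(X^n;Y)\ge I(X^n;\mathbf Y^d)\ge hn/2$. ∎

## IV. Proof Sketch of Main Results

Cut the input into blocks of length $L$. Guessing the block boundaries in $d$ views costs about $d\log L$ nats per block. It therefore suffices to list-decode one block from $d\ll L/\log L$ views. We must do so although exact reconstruction of the block may need far more.

After $g$ input letters, the position in a view is uncertain by about $\sqrt g$. We can therefore estimate local statistics averaged over windows of width $m$, and products of two such averages up to $m^2$ letters apart.

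Suppose that a sequence of averages $v_i$, one for each window of width $m$, nearly determines the input when known to accuracy $\delta$. Group $m$ consecutive $v_i$ into a *patch*, which describes $m^2$ letters. The autocorrelations of $(v_i)$ over $N\ll m^2$ positions determine the span of the patches there, a subspace of dimension about $N$. Each patch is then specified by about $N$ coefficients, far fewer than the number of letters it describes. We can afford to guess these coefficients.

So autocorrelations averaged at scale $m'\approx m^3$ also nearly determine the input. The accuracy they need is $\delta'\approx\delta^2/m$, which gives $\delta'm'\approx(\delta m)^2$. The loss is squared while the scale is cubed. After enough steps we reach a scale $M$ at which accuracy $M^{-1-o(1)}$ suffices.

Finally, we take $L\approx M^{11/6}$. We estimate the last layer to accuracy $M^{-13/12+o(1)}$ from slightly fewer than $L$ views, after guessing their mean offset in each window.

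## V. Chernoff Information and Some Consequences

**Corollary V.1.** *For a regular channel and $n\ge3$, we have $\rho_n\ge\exp(-(\log n)^C)$. Every word of length $n$ can be recovered from $\exp((\log n)^C)$ views with probability at least $1-e^{-n}$.*

*Proof.* Let $X^n$ be uniform on two distinct words $x,x'$, and let $P_e$ be the optimal error probability from $d$ views. The standard binary testing bounds give
$$n\Delta(d)\ge\mathsf H(X^n\mid\mathbf Y^d)\ge P_e\ge\tfrac14e^{-2d\mathsf B(x,x')}.$$
By Theorem III.1, $n\Delta(d)\le1/12$ for some $d\le\exp((\log n)^C)$. Hence $\mathsf B(x,x')\ge1/(2d)$ for all distinct pairs. Maximum-likelihood decoding from $d'$ views then errs with probability at most $|\mathcal X|^ne^{-d'/(2d)}$. ∎

*Remark.* The same argument turns a bound $\Delta(d)=O(d^{-a})$, with $a>0$, into reconstruction from polynomially many views. The preprint [8] proves that the binary deletion channel, at any fixed deletion probability in $(0,1)$, needs $n^{\Omega(\log\log n)}$ views. Given that result, Theorem III.1 cannot be improved to a polynomial rate.

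A Chernoff information linear in $n$ can nevertheless be obtained inside any code, at an arbitrarily small loss of rate.

**Corollary V.2.** *For a regular channel and $0<\epsilon\le1/3$, there is $a>0$ such that, for all large $n$, every $\mathcal C\subseteq\mathcal X^n$ has a subset of size at least $e^{-\epsilon n}|\mathcal C|$ whose pairwise Chernoff informations exceed $an$.*

*Proof.* Apply Theorem III.2 with $\epsilon/2$, and put $a=\min\{E/4,\epsilon/8\}/d$. Suppose that $\mathsf B(x,x')\le an$. Cauchy–Schwarz on the event that $x'$ is listed, and on its complement, gives
$$e^{-dan}\le\sqrt{\Pr\nolimits_x[x'\text{ is listed}]}+e^{-En/2}.$$
The probability is thus at least $e^{-\epsilon n/4}/4$ for large $n$. Lists have at most $e^{\epsilon n/2}$ elements, so there are at most $e^{\epsilon n}$ such words $x'$. Select the subset greedily. ∎

## VI. Proofs

Fix a regular channel. Put $\ell_b=\sum_yA(b,y)>0$. For an input $x$, define the *time* of its $i$th letter by $\tau_i=\sum_{l<i}\ell_{x_l}$. This is the expected output length before that letter. A *test* is a function $\phi:\mathcal X\to\{0,1\}$.

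### A. Inverting the Channel Near the Identity

**Lemma VI.1.** *There are constants $\eta\in(0,1)$ and $C_0\ge1$ with the following property. Given tests $\phi_1,\dots,\phi_q$ and complex $\gamma_0,\dots,\gamma_q$ of modulus less than $\eta$, there are upper triangular matrices $(B_y)_{y\in\mathcal Y}$, indexed by $\{0,\dots,q\}$, such that for every $x\in\mathcal X^n$,*
$$\mathbb E\,[B_{Y_1}\cdots B_{Y_{|Y|}}](0,q)=\eta^q\sum_{i_1<\dots<i_q}\ \prod_{r=1}^q\phi_r(x_{i_r})\prod_{r=0}^qe^{-\gamma_r(\tau_{i_{r+1}}-\tau_{i_r})},\tag{1}$$
*where $i_0=1$ and $i_{q+1}=n+1$. The entry $B_y(r,r')$ is holomorphic in $\gamma$ and involves only $\gamma_r,\dots,\gamma_{r'}$. Off-diagonal entries have modulus at most $1$, and $|\log B_y(r,r)+\gamma_r|\le C_0|\gamma_r|^2$.*

*Proof.* Let $G=\operatorname{diag}(\gamma_r)$. Let $N_b$ have entry $\eta\phi_r(b)$ at $(r-1,r)$ and zeros elsewhere, and put $M_b=(I+N_b)e^{-\ell_bG}$. The right side of (1) is the $(0,q)$ entry of $M_{x_1}\cdots M_{x_n}$. By independence, it suffices to solve
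$$\sum_o\mu_b(o)B_{o_1}\cdots B_{o_{|o|}}=M_b\qquad(b\in\mathcal X).$$
With $B_y=I+H_y$, the left side is $I+\sum_yA(b,y)H_y+R_b(H)$, where $R_b$ collects the terms of degree at least two. By the exponential moment, $R_b$ has Lipschitz constant $O(\varrho)$ on the operator-norm ball $\max_y\|H_y\|\le\varrho$, for small $\varrho$ and in every dimension.

Let $A^+$ be a right inverse of $A$. Any fixed point of
$$H_y\longmapsto-G+\sum_bA^+(y,b)\big(M_b-I+\ell_bG-R_b(H)\big)$$
solves our equations. For small $\eta$, this map is a contraction of a ball of radius $C\eta\le1/2$. Its iterates from $0$ are upper triangular and holomorphic in $\gamma$. Each diagonal block of an iterate is computed from the same block of the data. These properties pass to the limit.

In a $1\times1$ block we have $M_b-1+\ell_b\gamma_r=O(|\gamma_r|^2)$. The fixed point is therefore $O(|\gamma_r|)$, and hence equals $-\gamma_r+O(|\gamma_r|^2)$. ∎

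From now on, $\theta=\min\{\eta/2,1/(4C_0)\}$.

### B. Separating Two Inputs by a Chain

A *chain* $h$ of order $q$ consists of tests $\phi_1,\dots,\phi_q$ and complex *exponents* $\alpha_1,\dots,\alpha_{q-1}$. It assigns to $x$ the complex measure
$$h_x=\sum_{i_1<\dots<i_q}\ \prod_{r\le q}\phi_r(x_{i_r})\prod_{r<q}e^{-\alpha_r(\tau_{i_{r+1}}-\tau_{i_r})}\cdot\operatorname{Dirac}(\tau_{i_1}).$$
It is a *$(\vartheta,\beta)$-chain* if every exponent satisfies $\operatorname{Re}\alpha_r\ge\beta$ and $|\alpha_r|^2\le\vartheta\operatorname{Re}\alpha_r$.

Let $x\ne x'$ have equal length, and let $\tau_*$ be the time of their first discrepancy. Put
$$\mathcal D_h(s)=\int e^{-s(t-\tau_*)}\,(h_x-h_{x'})(dt).$$
Tuples that end before the discrepancy cancel. So if all exponents have real part at least $2\beta$, with $\beta\le1$, summing geometric series gives
$$|h_x-h_{x'}|\big([\tau_*+t,\tau_*+t+1]\big)\le(C/\beta)^q\min\{1,e^{1.9\beta t}\}.\tag{2}$$

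**Lemma VI.2.** *For all small $\beta$ and all such $x,x'$, there are a $(\theta,2\beta)$-chain $h$ of order at most $(\log1/\beta)^C$ and a point $s$ with $\operatorname{Re}s=\beta$ and $|s|\le C\beta$, such that $|\mathcal D_h(s)|\ge\exp(-(\log1/\beta)^C)$.*

*Proof.* Translate time so that $\tau_*=0$. Let $J_*=\lceil3\log\log(1/\beta)\rceil$ and $\theta_0=5^{-J_*}\theta$. Working backwards from $\beta$, choose $\beta_0>\dots>\beta_J=\beta$, with $J\le J_*$, such that
$$\beta_{j+1}=\beta_j^{3/2},\qquad(\theta_0/100)^3<\beta_0\le(\theta_0/100)^2.$$
Put $\Lambda_j=C_2^j\beta_0^{-2}$. For suitable absolute constants $C_1\ge1$ and $C_2\ge6$, we prove the following by induction. The case $j=J$ is the lemma.

> There are a $(5^j\theta_0,2\beta_j)$-chain $h$ of order at most $4^j$ and a point $s$ with $\operatorname{Re}s=\beta_j$ and $|\operatorname{Im}s|\le C_1\beta_j$, such that $|\mathcal D_h(s)|\ge e^{-\Lambda_j}$.

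For $j=0$, take the chain of order one that tests for the letter of $x$ at the discrepancy. Then $h_x-h_{x'}$ has a unit atom at $0$ and no other mass before $\min_b\ell_b$. Thus $|\mathcal D_h(s_1)|\ge1/2$ at a constant real point $s_1$, while $|\mathcal D_h|\le C/\beta_0$ on $\operatorname{Re}s\ge\beta_0$. The segment $\beta_0+i[-\beta_0,\beta_0]$ has harmonic measure at least $c\beta_0$ at $s_1$. By the two-constants theorem it contains a point where
$$|\mathcal D_h|\ge\exp\big(-C\beta_0^{-1}\log(1/\beta_0)\big)\ge e^{-\Lambda_0}.$$

For the inductive step, write $b=\beta_j$, $b'=\beta_{j+1}$ and $\Lambda=\Lambda_j$. Put $\Lambda'=10C_3\Lambda$ and $G=\sqrt{\Lambda'}/b'$, where $C_3\ge1$ is chosen below. With $q=4^{j+1}$, the quantities $G$, $q^q$ and $(C/b')^q$ are all $e^{o(\Lambda)}$ as $\beta\to0$, uniformly in $j$.

*Step 1: a windowed transform is large at most frequencies.* Let
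$$F(z)=\int e^{-zt-t^2/2G^2}(h_x-h_{x'})(dt).$$
By (2), $|F|\le e^\Lambda$ on the strip $0\le\operatorname{Re}z\le1.8b$. For $y\ge0$ we have $0\le1-e^{-y}\sum_{l<p}y^l/l!\le y^p/p!$. Apply this with $y=t^2/2G^2$ and $p=\lceil\Lambda\rceil$. Using (2) and $t^{2p}e^{-b|t|/2}\le(2p)!(2/b)^{2p}$, we get
$$\Big|\mathcal D_h(s)-\sum_{l<p}\frac{F^{(2l)}(s)}{l!\,(2G^2)^l}\Big|\le e^{o(\Lambda)}\Big(\frac{4p}{b^2G^2}\Big)^p\le e^{o(\Lambda)}(8b)^p\le e^{-2\Lambda}.$$
By Cauchy's estimate, the $l$th term has modulus at most $(8b)^l\max_{|z-s|\le b/2}|F(z)|$. This maximum is therefore at least $e^{-\Lambda}/4$.

From any point of that disc, a subset of $i[-b,b]$ of length $b/10$ has harmonic measure in the strip bounded below in terms of $C_1$. Choose $C_3$ large in terms of $C_1$, and put $\sigma=e^{-C_3\Lambda}$. The two-constants theorem shows that
$$\Omega=\{\omega\in[-b,b]:|F(i\omega)|\ge\sigma\}$$
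omits a subset of $[-b,b]$ of measure at most $b/10$.

*Step 2: a monomial of low total frequency separates.* Let $u(\omega)=\int e^{-i\omega t-t^2/2G^2}h_x(dt)$, and define $u'$ likewise from $x'$. Both are bounded by $e^\Lambda$, and $u(\omega)-u'(\omega)=F(i\omega)$.

Consider products of at most four factors $u(\omega)$ or $\overline{u(\omega)}$, with frequencies in $[-b,b]$. Call such a product *balanced* if the sum of its frequencies, counted negatively for conjugated factors, lies in $[-b',b']$. We claim that some balanced product changes by more than $\sigma^{10}=e^{-\Lambda'}$ when $u$ is replaced by $u'$.

Suppose not. On $\Omega$ we have $\big||u|^2-|u'|^2\big|\le\sigma^{10}$ and $|u-u'|\ge\sigma$, so $|u|\ge\sigma/3$. Put $\chi=u'/u$ on $\Omega$. Every balanced product of values of $\chi$, including $|\chi|^2$, is then $1+O(\sigma^6)$.

For $|t|\le b/2$, choose $\omega_t\in\Omega$ with $t-\omega_t\in\Omega$, and set $\tilde\chi(t)=\chi(\omega_t)\chi(t-\omega_t)$. Balanced products of two and four factors give
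$$\tilde\chi(0)=1+O(\sigma^6),\qquad\tilde\chi(t)=\tilde\chi(t')+O(\sigma^6)\quad\text{if }|t-t'|\le b'.$$
Taking at most $1/b'$ steps from $0$, we obtain $\tilde\chi(t)=1+O(\sigma^5)$ throughout. Now take $t\in\Omega$ with $|t|\le b/2$. The product $\tilde\chi(t)\overline{\chi(t)}$ is balanced, so $\chi(t)=1+O(\sigma^5)$. Hence $|u(t)-u'(t)|=O(e^\Lambda\sigma^5)<\sigma$, a contradiction.

*Step 3: back to a chain.* Expand the separating product, which has $r\le4$ factors, as a sum over $r$ index tuples. Group its terms by the relative order of all the indices, including ties. There are $e^{o(\Lambda)}$ order patterns, so one of them contributes a difference of at least $e^{-2\Lambda'}$.

Label the factors so that their starting times in this pattern satisfy $t_1\le\dots\le t_r$. Put $g=(t_1,t_2-t_1,\dots,t_r-t_{r-1})$. The windows and phases contribute the weight $\Psi(g/G)e^{-i\nu\cdot g}$. Here $\Psi$ is a nondegenerate Gaussian depending only on $r$, and $|\nu_1|\le b'$ and $|\nu_l|\le3b$. With $a=(b',2b',\dots,2b')$, Fourier inversion gives
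$$\Psi(g/G)=\int\hat\Psi(\xi)e^{-(a+i\xi)\cdot g}\,d\xi,\qquad|\hat\Psi(\xi)|\le CG^re^{C\Lambda'-cG^2\|\xi\|_2^2},$$
with absolute constants.

For each $\xi$, the difference of the pattern sums with weight $e^{-(a+i\xi+i\nu)\cdot g}$ equals $\mathcal D_{h'}(b'+i\xi_1+i\nu_1)$ for a chain $h'$ of order at most $4^{j+1}$. Its tests are products of old tests. Each of its exponents is a sum of at most four old exponents or their conjugates, and at most one new exponent $2b'+i(\xi_l+\nu_l)$.

This sum is never empty. A gap before $t_r$ carries a new exponent, and a gap after $t_r$ lies inside the tuple that ends last. So all real parts are at least $2b'$, and (2) bounds $|\mathcal D_{h'}|$ by $e^{o(\Lambda)}$ for every $\xi$.

For a large absolute constant $C_4$, the region $\|\xi\|_2>C_4b'$ thus contributes at most $e^{-3\Lambda'}$. Hence some $\xi$ with $\|\xi\|_2\le C_4b'$ gives $|\mathcal D_{h'}|\ge e^{-C_5\Lambda'}$, with $C_5$ absolute. For this $\xi$, each new exponent $\alpha$ satisfies $|\alpha|^2\le16b^2\le\theta_0\operatorname{Re}\alpha$. By Cauchy–Schwarz on at most five summands, $h'$ is a $(5^{j+1}\theta_0,2b')$-chain. Choosing first $C_1=C_4+1$, then $C_3$, and finally $C_2=\max\{6,10C_3C_5\}$ closes the induction. ∎

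### C. A Hierarchy of Autocorrelations

Let $\lambda$ be a large integer. Asymptotic notation now refers to $\lambda\to\infty$. A quantity is *moderate* if it is at most $\exp((\log\lambda)^{O(1)})$, and *negligible* if it is $O(e^{-c\lambda})$. A moderate multiple of a negligible quantity is negligible. Set
$$m_0=\lambda^{100},\qquad\beta=\frac1{\lambda m_0},\qquad\psi(t)=e^{-t^2/\lambda}.$$
A *feature* is a linear combination of $(\theta,2\beta)$-chains that is a real measure for every $x$, with coefficients whose moduli sum to at most one. For a vector $\mathbf h$ of features, define the first layer by
$$v^{(0)}_i(x)=\int\psi(t/m_0-i)\,\mathbf h_x(dt),\qquad i\in\mathbb Z.$$

**Lemma VI.3.** *There are $\Lambda=\lceil(\log\lambda)^C\rceil$ and a vector of $D_0=\lambda^4m_0$ features, built from chains of order at most $\Lambda$, with the following property. Whenever two words $x,x'$ of equal length first differ at time $\tau_*$, there is an $i$ with $|im_0-\tau_*|\le\lambda^2m_0$ such that some coordinate of $v_i^{(0)}(x)-v_i^{(0)}(x')$ has modulus at least $e^{-\Lambda}$.*

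*Proof.* Take $h,s$ from Lemma VI.2. A tuple that does not cancel has $\tau_{i_q}\ge\tau_*$, and its term in $\mathcal D_h(s)$ has modulus at most
$$\exp\big(-\beta(\tau_{i_q}-\tau_*)-\beta(\tau_{i_q}-\tau_{i_1})\big).$$
This has two consequences.

First, the derivatives of $\mathcal D_h(s)$ in the exponents are moderate on the convex set of allowed exponents. We may thus take the exponents from a fixed net of moderate size. Passing to real and imaginary parts gives a fixed family $\mathcal H$ of features, of moderate size, such that $1/\max_{h\in\mathcal H}|\mathcal D_h(s)|$ is moderate.

Second, up to a negligible error, $\mathcal D_h(s)$ depends only on the letters of $x,x'$ within $\lambda^3m_0$ positions of the discrepancy. There are $\exp(O(\lambda^3m_0))$ such local configurations. Fix a representative pair and a point $s$ for each.

For one representative, a randomly signed average $h^*=|\mathcal H|^{-1}\sum_{h\in\mathcal H}\pm h$ satisfies $|\mathcal D_{h^*}(s)|\ge|\mathcal H|^{-1}\max_h|\mathcal D_h(s)|$ with probability at least $1/2$. By a union bound, some choice of $\lambda^4m_0$ signed averages serves all configurations. These form $\mathbf h$.

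Finally, since $|sm_0|\le C/\lambda$, Poisson summation gives, up to a negligible error,
$$\sum_ie^{-s(im_0-\tau_*)}\big(v_i^{(0)}(x)-v_i^{(0)}(x')\big)=\sqrt{\pi\lambda}\,e^{\lambda s^2m_0^2/4}\,\mathcal D_{\mathbf h}(s).$$
By (2), the terms with $|im_0-\tau_*|>\lambda^2m_0$ have a negligible sum. One of the remaining terms is as large as required. ∎

Define $N_j=m_j^2/\lambda^4$ and $m_{j+1}=N_jm_j$. The next layer consists of windowed autocorrelations:
$$\Gamma^{(j)}_{t,l}=\frac1{N_j}\sum_{i\in\mathbb Z}\psi\Big(\frac i{N_j}-t\Big)\psi\Big(\frac{i+l}{N_j}-t\Big)\,v^{(j)}_i\otimes v^{(j)}_{i+l},\qquad v^{(j+1)}_t=\big(\Gamma^{(j)}_{t,l}\big)_{\lambda^3\le l<m_j}.\tag{3}$$
The dimensions satisfy $D_{j+1}\le D_j^2m_j$, so $D_j\le m_j^{1.4}$ by induction.

Let $k$ be the least integer with $(3/2)^k\ge\Lambda^2$, and put
$$K=2^k,\qquad M=m_k,\qquad L=M\lceil M^{5/6}\rceil.$$
Since $m_j=\lambda^{2+98\cdot3^j}$, both $K$ and $\log L$ are $(\log\lambda)^{O(1)}$, and
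$$\lambda^{O(K\Lambda)}=M^{o(1)}.\tag{4}$$
For $j\le k$, all entries of $v^{(j)}$ are bounded by $\lambda^{O(2^j\Lambda)}$ and are thus moderate.

Let $L'=\lceil1+\max_b\ell_b\rceil L$ and $I_j=\{i\in\mathbb Z:-L'\le im_j<L'\}$. On $\mathcal X^L$, define
$$\operatorname{dist}_j(x,x')^2=\frac1{|I_j|}\sum_{i\in I_j}\big|v_i^{(j)}(x)-v_i^{(j)}(x')\big|^2.$$
Put $\delta_0=e^{-\Lambda}/m_0$ and $\delta_{j+1}=\delta_j^2/m_j$. Then $\delta_{j+1}m_{j+1}/\lambda^4=(\delta_jm_j/\lambda^4)^2$, so (4) gives
$$\delta_k=M^{-1-o(1)}.\tag{5}$$

**Lemma VI.4.** *For $j<k$, a subset of $\mathcal X^L$ of $\operatorname{dist}_{j+1}$-diameter at most $\delta_{j+1}$ is a union of at most $e^{L/\lambda^2}$ sets of $\operatorname{dist}_j$-diameter at most $\delta_j$.*

*Proof.* Write $m,N,D$ for $m_j,N_j,D_j$, and $\delta=\delta_{j+1}$. First partition the set by rounding each entry of $\Gamma^{(j)}_{t,l}$, for $t\in I_{j+1}$ and $0\le l<\lambda^3$, down to a multiple of $\delta$. The logarithm of the number of parts is at most
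$$|I_{j+1}|\,\lambda^3D^2(\log\lambda)^{O(1)}\le L\lambda^8m^{-0.2}\le L\lambda^{-12}.$$
Fix a part and a word $x^0$ in it.

For $t\in I_{j+1}$, define
$$U_i=\psi(i/N-t)v_i^{(j)},\qquad P_i=(U_i,\dots,U_{i+m-1}),\qquad\Sigma_t=\frac1N\sum_{|i-tN|\le2\lambda N}P_i\otimes P_i.$$
Up to a negligible error, $\Sigma_t$ is the symmetric block Toeplitz matrix with blocks $\Gamma^{(j)}_{t,l}$, $0\le l<m$. Each lag occurs in at most $2m$ of its $m^2$ blocks. The diameter bound controls the long lags, and the rounding controls the short ones. Therefore, for $x$ in our part,
$$\operatorname{avg}_t|\Sigma_t(x)-\Sigma_t(x^0)|\le3\delta.$$

Give the patch space the inner product associated with $|\cdot|$. The norm in the last display is then the Hilbert–Schmidt norm, and $\Sigma_t$ has rank at most $R=4\lambda N+1$. Let $\Pi_t$ project onto the span of the patches occurring in $\Sigma_t(x^0)$. Then
$$\begin{aligned}
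e_t(x)&:=\frac1N\sum_{|i-tN|\le2\lambda N}|(I-\Pi_t)P_i(x)|^2\\
&=\operatorname{tr}\big[(I-\Pi_t)(\Sigma_t(x)-\Sigma_t(x^0))\big]\le\sqrt{2R}\,|\Sigma_t(x)-\Sigma_t(x^0)|,
\end{aligned}$$
because the difference has rank at most $2R$. Thus $\operatorname{avg}_te_t(x)\le9\sqrt{\lambda N}\,\delta$.

For each $t$, choose a residue class of indices $i$ modulo $m$ that contributes at most $e_t(x)/m$ to $e_t(x)$. At most $N/m+1$ patches in this class meet $[tN,(t+1)N)$, and they cover that interval. Record the residue class. For each of these patches, also record $\Pi_tP_i(x)$ to accuracy $\delta$, using a fixed net of a ball of moderate radius in the range of $\Pi_t$. The logarithm of the number of records is at most
$$|I_{j+1}|\,(N/m)\,R\,(\log\lambda)^{O(1)}\le L\lambda^{-3}(\log\lambda)^{O(1)}.$$

Suppose that $x,x'$ have the same record. Since $\psi\ge1/2$ on $[0,1]$,
$$\frac1N\sum_{tN\le i<(t+1)N}\big|v_i^{(j)}(x)-v_i^{(j)}(x')\big|^2\le C\big(\delta^2+e_t(x)+e_t(x')\big).$$
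Averaging over $t$ gives $\operatorname{dist}_j(x,x')^2\le C\sqrt{\lambda N}\,\delta\le m\delta=\delta_j^2$. ∎

**Proposition VI.1.** *A subset of $\mathcal X^L$ of $\operatorname{dist}_k$-diameter at most $\delta_k$ has at most $e^{(k+1)L/\lambda^2}$ elements.*

*Proof.* By Lemma VI.4, it suffices to show that a set of $\operatorname{dist}_0$-diameter at most $\delta_0$ has at most $e^{L/\lambda^2}$ elements. Fix $x^0$ in such a set. For a member $x$, call $i\in I_0$ *bad* if $|v_i^{(0)}(x)-v_i^{(0)}(x^0)|>\lambda^{10}\delta_0$. At most a fraction $\lambda^{-20}$ of the indices are bad.

Record the positions and values of the letters of $x$ whose times are within $\lambda^2m_0$ of $im_0$ for some bad $i$. There are $O(L\lambda^{-18})$ such letters, hence at most $e^{L/\lambda^2}$ records.

If $x\ne x'$ had the same record, their first discrepancy would be unrecorded. At the index $i$ supplied by Lemma VI.3, their first layers would then differ in norm by at most $2\lambda^{10}\delta_0$. That lemma gives a difference of at least $e^{-\Lambda}/\sqrt{D_0}=\lambda^{48}\delta_0$. So the record determines $x$. ∎

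### D. Estimating the Last Layer

Throughout this subsection, $x\in\mathcal X^L$, $t\in I_k$ and $W=\lceil\lambda^3M^{2/3}\rceil$.

A coordinate of $v_t^{(k)}$ corresponds to a complete binary tree of height $k$, with a lag at each internal node and a feature at each of its $K$ leaves. By multilinearity, the coordinate is a combination of integrals
$$\int F(a_1,\dots,a_K)\,h_{1,x}(da_1)\cdots h_{K,x}(da_K),\tag{6}$$
with coefficient moduli summing to at most one. Here the $h_p$ are chains, and the weight $F$ depends only on $t$ and the lags.

Use the gap coordinates $g_1=a_1$ and $g_p=a_p-a_{p-1}$. Put $u_1=M$. For $p\ge2$, put $u_p=m_j$ if leaves $p-1$ and $p$ have their lowest common ancestor at height $j+1$.

**Lemma VI.5.** *Up to a negligible relative error, $F=wf(g)$, where $0<w\le M^{o(1)}$ and $f$ is a Gaussian density with mean $\bar g$ and covariance $V$. Only $\bar g_1$ depends on $t$, and $V$ does not depend on the lags. Moreover:*

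*(a) $|\bar g_1-tM|\le W/2$ and $\sum_{p\ge2}\bar g_p\le W/2$, and $\lambda^3u_p/2\le\bar g_p\le u_p^2$ for $p\ge2$;*

*(b) $\xi^{\mathsf T}V\xi\asymp\lambda\sum_pu_p^2\xi_p^2$ for real $\xi$, and $|V_{1p}|\le\lambda u_p^2$ for $p\ge2$.*

*Proof.* Suppose first that the sums in (3) are replaced by integrals. The identity
$$\psi(y)\psi(y+l/N)=e^{-l^2/(2\lambda N^2)}\,e^{-2(y+l/(2N))^2/\lambda}$$
shows that $F$ is a multiple, at most $\lambda^{O(K)}$, of the density of the following random vector. Start the root at $tM$. At a node of height $j+1$ with lag $l$, add an independent Gaussian of variance $\lambda m_{j+1}^2/4$, and place the two children at displacements $\mp lm_j/2$. At each leaf, add an independent Gaussian of variance $\lambda m_0^2/2$.

The replacement is justified by induction on the height. All leaves of a subtree of height $j$ share a Gaussian displacement of variance at least $\lambda m_j^2/4$. So, as a function of its index $i$, the weight of the subtree is proportional to a Gaussian of variance at least $\lambda/4$. The weight of a summand in (3) is then proportional to a Gaussian in $i$ of variance at least $\lambda/16$. By Poisson summation, its sum and its integral agree up to a negligible relative error.

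Part (a) follows from $\lambda^3\le l<m_j$, since the mean leaf positions in a subtree of height $j\ge1$ span at most $2m_{j-1}^2\le m_j$.

For (b), let the leaves under a node $\nu$ be $p(\nu),\dots,p'(\nu)-1$, and let $\sigma_\nu^2$ be the variance added at $\nu$. With $\xi_{K+1}=0$,
$$\xi^{\mathsf T}V\xi=\sum_\nu\sigma_\nu^2\big(\xi_{p(\nu)}-\xi_{p'(\nu)}\big)^2.$$
Gap $p$ borders at most two nodes of each height $j$, and only when $m_j\le u_p$. This gives the upper bound. Only a node with $(p(\nu),p'(\nu))=(1,p)$ contributes to $V_{1p}$, which gives the bound on that entry.

For the lower bound, take for each $p$ the highest node with $p(\nu)=p$. It has $\sigma_\nu^2\asymp\lambda u_p^2$, and either $p'(\nu)=K+1$ or $u_{p'(\nu)}\ge N_0u_p$. Hence
$$\|(u_p\xi_p)_p\|_2\le C(\xi^{\mathsf T}V\xi/\lambda)^{1/2}+\sqrt K\,N_0^{-1}\|(u_p\xi_p)_p\|_2,$$
and the last term can be absorbed. ∎

Let $\kappa$ be the centred Gaussian density of variance $V_{11}\asymp\lambda M^2$.

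**Lemma VI.6.** *There are vector-valued functions $Z_t$ of one view such that $\mathbb EZ_t-v_t^{(k)}(x)$ is negligible for every $x$. Moreover, there is a function $\varphi$ with $|\varphi|\le M^{o(1)}$ such that, for every output word,*
$$\Big|Z_t-\sum_{s=1}^{|Y|}\kappa(s-tM)\,\varphi(Y_s\cdots Y_{s+W})\Big|\le M^{-1/6+o(1)}.$$
*Subwords are truncated at the end of $Y$.*

*Proof.* It suffices to treat one integral (6), then combine these and take real parts.

*Step 1: the estimator.* Concatenate the tests of $h_1,\dots,h_K$, obtaining $q\le K\Lambda$ tests. Call the matrix indices $0,\dots,q$ in Lemma VI.1 *states*. Let $r_p$ be the state just before the first test of $h_p$, so that $r_1=0$. Every other state $r<q$ is *inner*: it lies within a chain and has an exponent $\alpha_r$. Put $\alpha_{r_p}=\alpha_q=0$.

For $z\in\mathbb C^K$, set
$$\gamma_r=\alpha_r+z_p\qquad(r_{p-1}<r\le r_p),$$
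with $r_0=-1$, $r_{K+1}=q$ and $z_{K+1}=0$. We take $z_p=b_p+i\xi_p$, where $b_p=36C_0/u_p^2$. Lemma VI.1 applies for all complex $\xi$ with $|\xi_p|\le2/u_p$. It shows that
$$\Xi(z)=\eta^{-q}[B_{Y_1}\cdots B_{Y_{|Y|}}](0,q)$$
has mean $\int e^{-z\cdot g}\,d\mathsf h$. Here $\mathsf h$ is the part of $h_{1,x}\otimes\dots\otimes h_{K,x}$ in which each index tuple ends before the next begins. It has moderate total variation and is supported on $g\ge0$.

The omitted tuples contribute negligibly to (6). Each has either a gap $g_p\le\lambda^3m_0/4$ with $p\ge2$, where $f$ is negligible, or a chain spanning time at least $\lambda^3m_0/4=\lambda^2/(4\beta)$.

Let $\hat f(z)=\exp(z\cdot\bar g+z^{\mathsf T}Vz/2)$, so that $f(g)=(2\pi)^{-K}\int_{\mathbb R^K}\hat f(z)e^{-z\cdot g}d\xi$. By Lemma VI.5, for real $\xi$,
$$|\hat f(z)|\le\exp\Big(CK-c\lambda\sum_pu_p^2\xi_p^2\Big).$$
The integral outside the box $\mathcal B=\prod_p[-1/u_p,1/u_p]$ is thus negligible. Therefore
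$$Z=w(2\pi)^{-K}\int_{\mathcal B}\hat f(z)\,\Xi(z)\,d\xi$$
estimates (6) with negligible bias.

*Step 2: localization.* Expand the matrix product over state paths $0=\pi_0\le\dots\le\pi_{|Y|}=q$. Let $s_p$ be the first time at which the path exceeds $r_p$, and let $T_p=s_p-s_{p-1}$, with $s_0=0$. Write the product of the entries along the path as $e^{-i\xi\cdot T}A_\pi(\xi)$.

Consider complex $\xi$ with $|\xi_p|\le2/u_p$. A step that stays in a state $r\in(r_{p-1},r_p]$ contributes to $|A_\pi|$ at most
$$\exp\big(-b_p-\operatorname{Re}\alpha_r+C_0|\gamma_r|^2\big)\le\exp\big(-(b_p+\operatorname{Re}\alpha_r)/2\big),$$
where $b_{K+1}=0$. This uses $|\gamma_r|^2\le2|z_p|^2+2\theta\operatorname{Re}\alpha_r$. A step that stays in state $q$ contributes exactly $1$, and each jump contributes at most $2$. Let $\omega_\pi$ be the product of these bounds.

A path is determined by its set of visited states and its dwell times in the states below $q$. Given $T$, only the inner dwell times are free. Summing geometric series, we find that $\sum_\pi\omega_\pi$ is moderate and that, for each $T$,
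$$\sum_{\pi:\,T(\pi)=T}\omega_\pi\le(C/\beta)^q\le M^{o(1)}.\tag{7}$$

Suppose that $|T_p-\bar g_p|>\lambda u_p$ for some $p$. Move the $\xi_p$ segment to $\operatorname{Im}\xi_p=\pm\varsigma/u_p$, where $\varsigma$ is a small constant and the sign makes $e^{i\xi_p(\bar g_p-T_p)}$ decay. By Lemma VI.5(b), the integrand is at most $\omega_\pi e^{CK+C\varsigma^2\lambda-\varsigma\lambda}$ on the new segment. On the two connecting segments it is at most $\omega_\pi e^{CK+C\varsigma^2\lambda-c\lambda}$. These paths therefore contribute negligibly in total. So do the paths with an inner dwell time above $\lambda/\beta$.

Discard both kinds. By Lemma VI.5(a), every remaining path has $s_1\le CL$ and reaches state $q$ by time $s_1+W$. There are at most $\prod_p3\lambda u_p$ remaining values of $T$, and $\mathcal B$ has volume $\prod_p2/u_p$. By (4) and (7), the sum of the integrals of our absolute bounds is at most $M^{o(1)}$.

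*Step 3: factorization.* On the remaining paths, $z_1$ enters in three places, and $|z_1|\le2/M$.

- The steps before $s_1$ contribute $e^{-z_1s_1}(1+O(L/M^2))$.
- The first jump entry is within $O(1/M)$ of its value at $z_1=0$, by Cauchy's estimate.
- By the bound on $V_{1p}$, the function $\hat f(z)$ equals $\hat f(z_1,0,\dots,0)\hat f(0,z_2,\dots,z_K)$ up to a relative error $O(K\lambda m_{k-1}/M)$.

Dropping these errors changes $Z$ by at most $M^{o(1)}L/M^2=M^{-1/6+o(1)}$. The $\xi_1$ integral now separates, and equals $\kappa(s_1-\bar g_1)$ up to a negligible error.

Sum the remaining factor over the paths with $s_1=s$, keeping the restrictions on $T_2,\dots,T_K$ and on the inner dwell times. This defines $\varphi(Y_s\cdots Y_{s+W})$. It does not depend on $t$, and the count in Step 2 bounds it by $M^{o(1)}$. Restoring the values of $s$ with $|s-\bar g_1|>\lambda M$ has a negligible effect. Replacing $\bar g_1$ by $tM$ costs at most $M^{o(1)}W/M$. ∎

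The main fluctuation of $Z_t$ comes from the random offset of the view, and it lies along one direction. Write $\varphi_s=\varphi(Y_s\cdots Y_{s+W})$ and $S_t=\sum_s\kappa'(s-tM)\varphi_s$.

**Lemma VI.7.** *For each $x$ and $t$, there are an index $i_0$ and deterministic vectors $w_0,w_1$ such that, with $\zeta=|O_1\cdots O_{i_0-1}|-\tau_{i_0}$,*
$$\mathbb E|Z_t-w_0-\zeta w_1|^2\le M^{-1/3+o(1)},\qquad\mathbb E|S_t-w_1|^2\le M^{-13/6+o(1)}.$$

*Proof.* Choose $i_0\in\{1,\dots,L\}$ with $\tau_{i_0}$ nearest to $tM$. By Bernstein's inequality and a union bound, outside an event of negligible probability,
$$\big||O_i\cdots O_{i'-1}|-(\tau_{i'}-\tau_i)\big|\le\lambda\sqrt{i'-i}\qquad\text{for all }i<i'.\tag{8}$$
The quantities below are always bounded by $M^{o(1)}(1+|\zeta|)$, and $\zeta$ has a moderate fourth moment. The exceptional event thus contributes negligibly.

On (8), we have $|\zeta|\le\lambda\sqrt L$. Only the letters with indices in $\mathcal I=\{i:|\tau_i-tM|\le\lambda M\}$ contribute non-negligibly to the sums over $s$. If the output position $s$ belongs to $O_i$ with $i\in\mathcal I$, then $s=\tau_i+\zeta+O(\lambda^2\sqrt M)$.

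Let $\Phi_i$ be the sum of $\varphi_s$ over the positions of $O_i$, computed from $O_i\cdots O_{i+\lambda W}$ alone, and set $\Phi_i=0$ if $|O_i|>2\lambda$. Then $|\Phi_i|\le M^{o(1)}$, and on (8) neither truncation has any effect. Put
$$G_e=\sum_{i\in\mathcal I}\kappa^{(e)}(\tau_i-tM)\Phi_i,\qquad w_e=\mathbb EG_e\qquad(e=0,1).$$
We have $|\mathcal I|\le C\lambda M$ and $|\kappa^{(e)}|\le CM^{-1-e}$ for $e\le2$. On (8), Lemma VI.6 and Taylor's theorem give
$$|Z_t-G_0-\zeta G_1|\le M^{-1/6+o(1)},\qquad|S_t-G_1|\le M^{o(1)}\sqrt L/M^2=M^{-13/12+o(1)}.$$
The vectors $\Phi_i$ and $\Phi_{i'}$ are independent when $|i-i'|>\lambda W$. Therefore
$$\mathbb E|G_e-w_e|^2\le M^{o(1)}\,MW\,M^{-2-2e}=M^{-1/3-2e+o(1)}.$$
Both claims follow, since $|\zeta|\le M$ on (8). ∎

**Proposition VI.2.** *There is a decoder for $\mathcal X^L$ that uses $d=L/\lambda^2$ views, outputs at most $e^{L/\lambda}$ words, and omits any given input with probability at most $1/\lambda$.*

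*Proof.* Let bars denote averages over the $d$ views, and compute $S_t$ from the first view. For each integer sequence $(n_t)_{t\in I_k}$ with $|n_t|\le\lambda^2M$, list all $x'$ satisfying
$$\operatorname{avg}_t\big|v_t^{(k)}(x')-\bar Z_t+(n_t/M)S_t\big|^2\le\delta_k^2/4.\tag{9}$$
There are $\exp(O(LM^{-1}\log M))$ sequences. Each yields a set of $\operatorname{dist}_k$-diameter at most $\delta_k$, so Proposition VI.1 bounds the list size.

Let $x$ be the input, and let $\zeta_t$ be the centred variable in Lemma VI.7. By that lemma, Lemma VI.6 and independence of the views,
$$\mathbb E\big|\bar Z_t-v_t^{(k)}(x)-\bar\zeta_tw_1\big|^2\le M^{-1/3+o(1)}/d=M^{-13/6+o(1)}.$$
By Bernstein's inequality, $|\bar\zeta_t|\le\lambda\sqrt{L/d}=\lambda^2$ for all $t$, except with negligible probability. On this event, take $n_t$ to be the integer nearest to $M\bar\zeta_t$. Since $|S_t|\le M^{-1+o(1)}$,
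$$|\bar\zeta_tw_1-(n_t/M)S_t|\le\lambda^2|w_1-S_t|+M^{-2+o(1)}.$$
So the left side of (9) for $x'=x$, restricted to this event, has expectation at most $M^{-13/6+o(1)}$. By (5) and Markov's inequality, the failure probability is at most $M^{-1/6+o(1)}\le1/\lambda$. ∎

### E. Passing to Arbitrary Blocklengths

*Proof of Theorem III.2.* Take $L$ and $d$ from Proposition VI.2; any additional views are ignored. Split the input into $B=\lfloor n/L\rfloor$ blocks of length $L$ and a remainder. By the exponential moment, all views have length at most $Cn$, except with probability $de^{-cn}$. Output the empty list if a view is longer.

Otherwise, try every way of cutting each view into $B+1$ consecutive pieces. There are at most $(CL)^{dB}$ choices. For each choice, apply Proposition VI.2 to every block. List all words whose blocks lie in the resulting lists with at most $2B/\lambda$ exceptions, the remainder being arbitrary. For $n\ge\lambda L$, the logarithm of the list size is at most
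$$dB\log(CL)+B\log2+\frac n\lambda+\Big(\frac{2n}\lambda+L\Big)\log|\mathcal X|\le\frac{Cn}\lambda,$$
because $d=L/\lambda^2$ and $\log L=(\log\lambda)^{O(1)}$.

For the true cuts, the blocks are decoded independently. By Hoeffding's inequality, more than $2B/\lambda$ of them fail with probability at most $e^{-2B/\lambda^2}$. Take $\lambda=\lceil C/\epsilon\rceil$ with $C$ sufficiently large. Then $d\le L\le\exp((\log1/\epsilon)^{O(1)})$, as required. ∎

*Proof of Theorem III.1.* Let $\epsilon$ and $d$ be as in Theorem III.2. Fix any $n$ and any law of $X^n$, and concatenate $B$ independent copies to form $X^{nB}$. The views of the concatenation are functions of the views of the copies. Data processing and Fano's inequality for lists give
$$B\,\mathsf H(X^n\mid\mathbf Y^d)\le\mathsf H(X^{nB}\mid\mathbf Y^d)\le\epsilon nB+\log2+e^{-EnB}\,nB\log|\mathcal X|$$
for large $B$. Letting $B\to\infty$ yields $\Delta(d)\le\epsilon$.

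For large $d$ we may take $\epsilon=\exp(-(\log d)^{1/C})$. The remaining values of $d$ are covered by $\Delta(d)\le\log|\mathcal X|$. ∎

## VII. Conclusion and Future Work

Over every regular synchronization channel, the multi-view mutual information per letter converges to the input entropy per letter, uniformly over blocklengths and input distributions. The number of views needed is quasipolynomial in the inverse accuracy. We have not optimized the exponents, and the decoder is not intended to be practical.

Several questions remain. It would be interesting to know whether the necessary condition that $\rho_n>0$ for all $n$ already implies $\Delta(d)\to0$. The exact order of $\Delta(d)$ for the deletion channel is not determined here. Nor do our arguments address the dispersion, for which [1] proves convergence to the varentropy at fixed blocklength.

## References

[1] V. A. Rameshwar and N. Weinberger, "Information rates over multi-view channels," arXiv:2405.07264, 2024.

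[2] V. I. Levenshtein, "Efficient reconstruction of sequences," *IEEE Trans. Inf. Theory*, 2001.

[3] J. Brakensiek, R. Li and B. Spang, "Coded trace reconstruction in a constant number of traces," *FOCS*, 2020.

[4] Z. Chase and Y. Peres, "Approximate trace reconstruction of random strings from a constant number of traces," arXiv:2107.06454, 2021.

[5] R. Jeong and F. Pernice, "The random subsequence model and uniform codes for the deletion channel," arXiv:2604.07234, 2026.

[6] B. Sun, "Cubic information rates for i.i.d. inputs at high deletion probabilities," arXiv:2612.17815, 2026.

[7] A. Burudgunte, P. Valiant and H. Wang, "Quasipolynomial trace reconstruction," arXiv:2607.04073, 2026.

[8] OpenAI, "Quantitative lower bounds for trace reconstruction," preprint, github.com/openai/math, September 2026.

[9] I. Rubinstein, "Average-case to (shifted) worst-case reduction for the trace reconstruction problem," *ICALP*, 2023.

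[10] M. Cheraghchi, J. Downs, J. Ribeiro and A. Veliche, "Mean-based trace reconstruction over oblivious synchronization channels," *IEEE Trans. Inf. Theory*, 2022.

[11] L. Hartung, N. Holden and Y. Peres, "Trace reconstruction with varying deletion probabilities," *ANALCO*, 2018.

[12] F. Nazarov and Y. Peres, "Trace reconstruction with $\exp(O(n^{1/3}))$ samples," *STOC*, 2017.

[13] A. De, R. O'Donnell and R. A. Servedio, "Optimal mean-based algorithms for trace reconstruction," *STOC*, 2017.

[14] P. Borwein and T. Erdélyi, "Littlewood-type problems on subarcs of the unit circle," *Indiana Univ. Math. J.*, 1997.

[15] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, 1986.

[16] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Inf. Transm.*, 1967.
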